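# On the existence of dynamic user equilibria without the FIFO condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study route choice with fixed departure times in the link delay model, where Zhu and Marcotte proved that an equilibrium exists under a strong FIFO ('First-In-First-Out') condition. We allow arbitrary positive continuous delay functions and integrable demands, and assume no form of FIFO. A positive mass of vehicles may then reach a node at a single instant. We prove that an equilibrium always exists, provided that the order in which simultaneous vehicles pass is made part of the solution. In the absence of ties, this is an equilibrium in the usual sense. For Lipschitz delay functions, ties disappear almost surely after an arbitrarily small Brownian perturbation in time. Examples show that the proviso cannot be dropped, that the order cannot be fixed by a rule based on the histories of the tied vehicles, and that simultaneous arrivals can persist under small smooth perturbations of the delays.

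&nbsp;

In the link delay model of Friesz et al. [8], the time a vehicle spends on a link is a function of the volume that it finds there on entry. Zhu and Marcotte [18, Theorem 4.2] proved that this model has a route choice equilibrium if the demands are bounded and if, for all feasible departure rates, the link exit time functions are strongly monotone with a common modulus. This strong FIFO condition holds for affine delay functions, and for nonlinear ones whose slope is small relative to the inflow. In general, however, nonlinear delay functions produce overtaking [15].

Later work has extended the theorem in several directions. Meunier and Wagner [14] treat measure-valued flows and general preferences, including departure time choice. They require link travel times that are continuous, depend continuously on the inflow and satisfy a strict FIFO condition. Continuity results for affine delays without bounds on the flows appear in [10, 11], and existence results for FIFO queueing models in [6, 12]. Other theorems take the continuity of the path costs as a hypothesis [3, 9]. Among these, Cabannes et al. [3] allow nonlinear volume-dependent delays with finitely many departure times, and they show that existence can fail for discontinuous delay functions. We know of no existence theorem for general networks and nonlinear delays that assumes neither FIFO nor continuity of the path costs.

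This paper gives such a theorem. Overtaking in itself turns out to be harmless. The difficulty comes from *platoons*, that is, positive masses of vehicles that leave a link at the same instant. Our results are as follows.

1. For every network, all integrable demands and all positive continuous delay functions, there is an *ordered equilibrium*, in which simultaneous vehicles pass one at a time, in an order that is part of the solution (Theorem 4.2). The delays need not be monotone, and may depend on time and on the volumes of all links.
2. An ordered equilibrium without ties is an equilibrium in the sense of [18] (Proposition 4.1). The theorem of Zhu and Marcotte is a special case, and Section 5 gives weaker conditions that exclude ties.
3. If an arbitrarily small multiple of a Brownian path is added to Lipschitz delay functions, then almost surely there is an equilibrium in the usual sense, with integrable entry and exit rates (Corollary 4.1).
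4. The ordering is needed. A network with three affine links and one quadratic link has no equilibrium in the usual sense (Proposition 6.1). No rule based only on the paths and past passage times of the tied vehicles restores existence (Proposition 6.2). There is also a neighbourhood of data on which every equilibrium contains a platoon (Proposition 6.3).

Several ideas are borrowed. Loading the network in steps of the smallest delay is standard [14, 17, 18]. Making the resolution of ties part of the solution is the idea of Simon and Zame [16], and describing an equilibrium by a distribution follows Mas-Colell [13] and [14]. Our change of time variable is a graph completion in the sense of Bressan and Rampazzo [2]. The use of an irregular path to regularize all sufficiently regular drifts at once comes from Catellier and Gubinelli [5].

Section 1 formulates the model. Section 2 shows that it is well defined without FIFO, and Section 3 studies its continuity. The existence theorems are in Section 4, sufficient conditions for the absence of ties in Section 5, and the examples in Section 6.

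## 1 Formulation of the network system with overtaking

Consider a finite directed graph with link set $A$ and a finite set $R$ of origin-destination pairs. Each $r\in R$ has a finite nonempty set $P_r$ of paths, and $P$ is the disjoint union of these sets. We write $p=(a_{p1},\dots,a_{pn_p})$ and $n=\max_p n_p$.

The demand rates $Q_r$ are nonnegative and integrable on $[0,T]$, with total mass $M$. The feasible departure rates form the set

$$\Lambda=\Big\{h\in L^1[0,T]^P:\ h\ge 0,\ \sum_{p\in P_r}h_p=Q_r\ \text{a.e., for all } r\in R\Big\}.$$

The phrase '$Q_r$-almost every $s$' refers to the measure $Q_r(s)\,ds$.

Fix a horizon $H$. A family $D=(D_a)_{a\in A}$ of functions $D_a(t,x)$ on $[0,H]\times[0,M]^A$ is *admissible* if these functions are continuous and

$$d:=\min_{a,t,x}D_a(t,x)>0,\qquad T+n\max_{a,t,x}D_a(t,x)<H. \tag{1}$$

The second inequality ensures that all trips end before $H$. Positive continuous functions that do not depend on $t$, such as the functions $D_a(x_a)$ of [18], are admissible for every large $H$. Time-dependent delay functions are discussed in [4]. Admissibility is preserved by uniformly small continuous perturbations.

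Let $h\in\Lambda$, and let $x:[0,H]\to[0,M]^A$ be a Borel function representing the link volumes. The link exit times, and the passage times of a vehicle that departs at time $s$ on path $p$, are

$$\tau_a(t)=t+D_a(t,x(t)),\qquad \theta_{p0}(s)=s,\qquad \theta_{pi}(s)=\tau_{a_{pi}}(\theta_{p,i-1}(s)). \tag{2}$$

The mass of vehicles on path $p$ that have departed and completed $i$ links by time $t$ is

$$F_{pi}(t)=\int_0^T h_p(s)\,\mathbf 1\{\theta_{pi}(s)\le t\}\,ds,\qquad 0\le i\le n_p. \tag{3}$$

The volumes must satisfy, at every $t\in[0,H]$,

$$x_a(t)=U_a(t)-V_a(t),\qquad U_a=\sum_{(p,i):\,a_{pi}=a}F_{p,i-1},\qquad V_a=\sum_{(p,i):\,a_{pi}=a}F_{pi}. \tag{4}$$

We call (2)–(4) the dynamic network system (DNS). The exit measure $dV_a$ is the image of the entry measure $dU_a$ under $\tau_a$, as in [14]. If $\tau_a$ is continuous and strictly increasing, then $V_a=U_a\circ\tau_a^{-1}$ after time $\tau_a(0)$. Under strong FIFO the DNS is therefore the system of [18]; see equations (13)–(14) there.

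## 2 The DNS without the FIFO condition

### 2.1 Some results of real analysis

**Definition 2.1** *A continuous function $w$ on $[0,H]$ is dispersive if, for every Lipschitz function $g$, the preimage under $w+g$ of every Lebesgue null set is null.*

A nonzero multiple of a dispersive function is dispersive.

**Lemma 2.1** *If $w$ is dispersive, the property in Definition 2.1 also holds for every $g$ of bounded variation.*

**Proof** Let $E_m$ be the set of $t$ such that $|g(t')-g(t)|\le m|t'-t|$ for all $t'$. Since $g$ is bounded and differentiable almost everywhere, the sets $E_m$, $m\in\mathbb N$, cover almost all of $[0,H]$. The restriction of $g$ to $E_m$ extends to a Lipschitz function $g_m$ on $[0,H]$. If $Z$ is null, then $E_m\cap(w+g)^{-1}(Z)$ is contained in the null set $(w+g_m)^{-1}(Z)$. □

The next lemma is of the same kind as Theorems 1.4 and 1.6 of [5]. We give a direct proof, whose first step is the Fourier method of Berman [1].

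**Lemma 2.2** *Almost every path of a Brownian motion $W$ on $[0,H]$ is dispersive.*

**Proof** For an interval $I$, let $\mu_I$ be the image under $W$ of Lebesgue measure on $I$. Let $\omega_I(\rho)$ be the supremum, over $|y|\le\rho$, of the total variation norm of the difference between $\mu_I$ and its translate by $y$.

Consider first a Brownian motion on $I=[0,1]$, and omit the index $I$. The Fourier transform of $\mu$ satisfies

$$\mathbb E|\hat\mu(\xi)|^2=\int_0^1\!\!\int_0^1e^{-\xi^2|t-s|/2}\,ds\,dt\le\min(1,4/\xi^2).$$

Hence $Y=\int(1+|\xi|^{1/2})|\hat\mu(\xi)|^2d\xi$ has finite mean, and $\mu$ almost surely has a square integrable density $f$. Plancherel's identity and the inequality $|e^{iy\xi}-1|^2\le4|y\xi|^{1/2}$ give

$$\|f(\cdot-y)-f\|_2^2\le|y|^{1/2}Y.$$

The function $f(\cdot-y)-f$ vanishes outside a set of measure $4\max|W|$. By the Cauchy–Schwarz inequality, $\omega(\rho)\le2(Y\max|W|)^{1/2}\rho^{1/4}$, and so $\mathbb E\,\omega(\rho)\le C\rho^{1/4}$ for some constant $C$.

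If $I$ has length $\ell$, Brownian scaling shows that $\omega_I(\rho)$ has the law of $\ell\,\omega(\rho/\sqrt\ell)$. Thus $\mathbb E\,\omega_I(K\ell)\le CK^{1/4}\ell^{9/8}$. Let $\mathcal I_j$ be the partition of $[0,H]$ into $2^j$ equal intervals. Almost surely, $\mu_I$ is absolutely continuous for all these intervals, and

$$\sum_j\sum_{I\in\mathcal I_j}\omega_I(K|I|)<\infty\quad\text{for every positive integer }K. \tag{5}$$

Fix such a path, and let $g$ be $K$-Lipschitz. Let $g_j$ be equal, on each interval of $\mathcal I_j$, to the value of $g$ at its left endpoint. The image $\nu_j$ of Lebesgue measure under $W+g_j$ is a sum of translates of the measures $\mu_I$, so it is absolutely continuous. On $I\in\mathcal I_j$, the difference $g_j-g_{j-1}$ is a constant of modulus at most $K|I|$. Therefore

$$\|\nu_j-\nu_{j-1}\|\le\sum_{I\in\mathcal I_j}\omega_I(K|I|).$$

By (5), $\nu_j$ converges in total variation to an absolutely continuous measure. Since $g_j\to g$ uniformly, this limit is the image of Lebesgue measure under $W+g$. □

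### 2.2 Network loading, platoons and ties

**Theorem 2.1** *If $D$ is admissible, the DNS has exactly one solution $x$ for each $h\in\Lambda$. This solution has bounded variation.*

**Proof** For a Borel function $x$, let $\Phi x=(U_a-V_a)_{a\in A}$, computed from (2)–(4). This function has bounded variation. It takes values in $[0,M]^A$ because a vehicle occupies at most one link at a time.

Suppose that $x=\tilde x$ on $[0,\ell)$. By induction on $i$,

$$\min(\theta_{pi}(s),\ell+d)=\min(\tilde\theta_{pi}(s),\ell+d).$$

Indeed, either the two preceding passage times are equal and less than $\ell$, in which case the next two are equal, or both are at least $\ell$, in which case the next two are at least $\ell+d$. It follows that $\Phi x=\Phi\tilde x$ before time $\ell+d$.

Starting from $\ell=0$, we find that $\Phi^m$ is a constant map when $md>H$. Its value is the unique fixed point of $\Phi$. □

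From now on, $x$, $\tau_a$, $\theta_{pi}$ and $F_{pi}$ refer to this solution.

**Definition 2.2** *Let $h\in\Lambda$. A jump of one of the functions $F_{pi}$ is a platoon. The countable set of instants at which such jumps occur is denoted by $J$.*

*(i) The vector $h$ is regular if all the functions $F_{pi}$ are absolutely continuous.*

*(ii) The vector $h$ is tie-free if, for all $r\in R$, $p\in P_r$ and $i<n_p$, we have $\theta_{pi}(s)\notin J$ for $Q_r$-almost every $s$.*

Regularity means that every link has integrable entry and exit rates, as in [18]. Condition (ii) means that almost no trip, whether chosen or not, enters a link at an instant when a platoon passes a node. It holds whenever $J$ is empty, and in particular for regular $h$.

**Theorem 2.2** *Let $D$ be admissible and of the form $D_a(t,x)=\tilde D_a(t,x)+w_a(t)$, with $\tilde D_a$ Lipschitz and $w_a$ dispersive. Then every $h\in\Lambda$ is regular.*

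**Proof** By Theorem 2.1, $g_a(t)=t+\tilde D_a(t,x(t))$ has bounded variation. By Lemma 2.1, preimages of null sets under $\tau_a=w_a+g_a$ are null. This property is preserved by composition, so each $\theta_{pi}$ has it. Hence the image of $h_p(s)\,ds$ under $\theta_{pi}$ is absolutely continuous. □

## 3 Continuity of the passage times

The continuity proof in [18] works with the inverses $\tau_a^{-1}$, which no longer exist. We follow the vehicles forward instead. A superscript $k$ marks the quantities associated with $h^k$.

**Theorem 3.1 (weak continuity)** *Let $D$ be admissible, and let $h^k\in\Lambda$ converge weakly in $L^1$ to a tie-free vector $h$. Then $\theta^k_{pi}(s)\to\theta_{pi}(s)$ for all $r$, $p\in P_r$ and $i\le n_p$, and for $Q_r$-almost every $s$.*

**Proof** Let $J$ be the set of platoon instants of $h$. For $\ell\ge0$, consider the statement

$$B(\ell):\qquad x^k(t_k)\to x(t)\quad\text{whenever } t_k\to t,\ \ t<\ell,\ \ t\notin J.$$

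The statement $B(0)$ is void. Assume $B(\ell)$. Fix $p\in P_r$, and let $s$ be such that $\theta_{pi}(s)\notin J$ for all $i<n_p$. This holds for $Q_r$-almost every $s$. We claim that

$$\min(\theta^k_{pi}(s),\ell+d)\to\min(\theta_{pi}(s),\ell+d),\qquad 0\le i\le n_p. \tag{6}$$

This is clear for $i=0$. Suppose that it holds for $i-1$. If $\theta_{p,i-1}(s)<\ell$, then $\theta^k_{p,i-1}(s)\to\theta_{p,i-1}(s)\notin J$, and $B(\ell)$ with the continuity of $D$ gives $\theta^k_{pi}(s)\to\theta_{pi}(s)$. Otherwise, both $\theta_{pi}(s)$ and $\liminf_k\theta^k_{pi}(s)$ are at least $\ell+d$. This proves (6).

Now let $t_k\to t$, with $t<\ell+d$ and $t\notin J$. Put

$$\chi_k=\mathbf 1\{\theta^k_{pi}\le t_k\},\qquad \chi=\mathbf 1\{\theta_{pi}\le t\},\qquad E=\{s:\theta_{pi}(s)=t\}.$$

Since $0\le h^k_p\le Q_r$,

$$|F^k_{pi}(t_k)-F_{pi}(t)|\le\int_Eh_p^k+\int_{[0,T]\setminus E}Q_r|\chi_k-\chi|+\Big|\int_0^T(h_p^k-h_p)\chi\Big|.$$

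The first term tends to $\int_Eh_p$, which is zero because $t\notin J$. The second tends to zero by (6) and dominated convergence. The third tends to zero by weak convergence. By (4), $B(\ell+d)$ follows.

After finitely many steps we have $\ell>H$, and (6) is then the assertion of the theorem. □

## 4 The equilibrium problem

### 4.1 Path traversal times and RC equilibria

The traversal time of path $p$ is $S_p(s,h)=\theta_{pn_p}(s)-s$. It lies between $0$ and $H$.

**Definition 4.1 (RC equilibrium, as in [18])** *A vector $h^*\in\Lambda$ is an RC equilibrium if, for every $r$, all $p,q\in P_r$ and almost every $s$,*

$$S_p(s,h^*)>S_q(s,h^*)\ \Rightarrow\ h^*_p(s)=0.$$

With $\langle S,h\rangle=\sum_p\int_0^TS_ph_p$, this is equivalent to the variational inequality

$$\langle S(h^*),h^*-h\rangle\le0\qquad\forall h\in\Lambda. \tag{7}$$

Indeed, $\langle S(h^*),\cdot\rangle$ is minimized over $\Lambda$ exactly by the vectors that use only fastest paths almost everywhere.

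### 4.2 Definition of ordered equilibria

Under (4), every member of a platoon finds the whole platoon already on the link that it enters. If the same vehicles arrive over a very short period, each finds only those that precede it. To remove this discontinuity, we record events on a finer scale than time.

A *clock* is a continuous nondecreasing map $\kappa$ from $[0,1]$ onto $[0,H]$. A point $\sigma\in[0,1]$ is a *reading*, and $\kappa(\sigma)$ is its time. On an interval where $\kappa$ is constant, the readings order events that occur at the same time.

A *plan* for the pair $r$ consists of a departure time $s\in[0,T]$, a chosen path $p\in P_r$, and readings

$$\sigma_{q0}\le\sigma_{q1}\le\dots\le\sigma_{qn_q}\qquad\text{for every } q\in P_r.$$

For $q=p$, these readings describe the vehicle's trip. For $q\ne p$, they describe the trip it would make on path $q$. We require $\sigma_{qi}=\sigma_{q'i}$ whenever $q$ and $q'$ have the same first $i$ links. Thus a vehicle's place in a tie cannot depend on the way it intends to continue.

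The plans of all pairs form a compact metric space $\Omega$. The set $\Omega_p$ of plans with chosen path $p$ is open and closed in $\Omega$. For a finite Borel measure $\pi$ on $\Omega$, the analogues of (3) and (4) are

$$G_{pi}(\sigma)=\pi\big(\Omega_p\cap\{\sigma_{pi}\le\sigma\}\big),\qquad X_a=\sum_{(p,i):\,a_{pi}=a}(G_{p,i-1}-G_{pi}). \tag{8}$$

**Definition 4.2 (ordered equilibrium)** *A clock $\kappa$ and a measure $\pi$ form an ordered equilibrium if the following conditions hold.*

*(O1) Demand. For some $h\in\Lambda$, called the departure vector, the $s$-marginal of $\pi$ on $\Omega_p$ is $h_p(s)\,ds$ for every $p$.*

*(O2) Passage one at a time. Every $G_{pi}$ is continuous and vanishes at $0$.*

*(O3) Delays. For $\pi$-almost every plan and every path $q$ of its pair, $\kappa(\sigma_{q0})=s$ and*

$$\kappa(\sigma_{qi})=\kappa(\sigma_{q,i-1})+D_{a_{qi}}\big(\kappa(\sigma_{q,i-1}),X(\sigma_{q,i-1})\big),\qquad 1\le i\le n_q.$$

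*(O4) Optimality. For $\pi$-almost every plan, the chosen path $p$ satisfies $\kappa(\sigma_{pn_p})\le\kappa(\sigma_{qn_q})$ for every path $q$ of its pair.*

**Remark 4.1** Let $t=\kappa(\sigma)$. The volume $X_a(\sigma)$ is at least the mass of vehicles that enter $a$ before $t$ and leave after $t$. It is at most the mass of those that enter no later than $t$ and leave no earlier than $t$. These bounds coincide except at the countably many instants when a positive mass enters or leaves $a$. At all other instants, the order plays no role.

**Proposition 4.1** *Let $D$ be admissible. If the departure vector $h$ of an ordered equilibrium is tie-free, then $\kappa(\sigma_{qi})=\theta_{qi}(s)$ for almost every plan and all $q$ and $i$. In particular, $h$ is an RC equilibrium.*

**Proof** Consider the statement

$$C(\ell):\qquad X(\sigma)=x(\kappa(\sigma))\quad\text{whenever }\kappa(\sigma)<\ell,\ \ \kappa(\sigma)\notin J,$$

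which is void for $\ell=0$. Assume $C(\ell)$. Since $h$ is tie-free, (O1) shows that, for almost every plan, no $\theta_{qi}(s)$ with $i<n_q$ belongs to $J\cap[0,\ell)$. Using (O3) and $C(\ell)$, the induction on $i$ from the proof of Theorem 2.1 gives, for almost every plan,

$$\min(\kappa(\sigma_{qi}),\ell+d)=\min(\theta_{qi}(s),\ell+d). \tag{9}$$

Let $t=\kappa(\sigma)<\ell+d$. By (9) and the monotonicity of $\kappa$,

$$\theta_{pi}(s)<t\ \Rightarrow\ \sigma_{pi}\le\sigma\ \Rightarrow\ \theta_{pi}(s)\le t.$$

Hence $F_{pi}(t-)\le G_{pi}(\sigma)\le F_{pi}(t)$. For $t\notin J$ the bounds agree, so $C(\ell+d)$ holds.

Once $\ell>H$, (9) is the first assertion. The second follows from (O1) and (O4). □

**Remark 4.2** The hypothesis on $h$ is not used while $\ell\le\inf J$. Thus $C(\ell)$ and (9) hold for these $\ell$ in every ordered equilibrium, which therefore agrees with the DNS until the first platoon.

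### 4.3 Existence of equilibria

We use Ky Fan's inequality [7] in the following form. Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:K\times K\to\mathbb R$ be lower semicontinuous in its first argument, concave in its second, and zero on the diagonal. Then some $h^*\in K$ satisfies $\varphi(h^*,h)\le0$ for all $h\in K$.

**Theorem 4.1** *If $D$ is admissible and every $h\in\Lambda$ is tie-free, then an RC equilibrium exists.*

**Proof** The set $\Lambda$ is nonempty, convex, closed and uniformly integrable, so it is weakly compact. Its weak topology is metrizable because $L^1[0,T]$ is separable.

Put $\varphi(h,g)=\langle S(h),h-g\rangle$. This function is affine in $g$ and zero on the diagonal. If $h^k\to h$ weakly, then

$$|\varphi(h^k,g)-\varphi(h,g)|\le\sum_r\sum_{p\in P_r}\int_0^TQ_r(s)\,|S_p(s,h^k)-S_p(s,h)|\,ds+|\langle S(h),h^k-h\rangle|.$$

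The first term tends to zero by Theorem 3.1 and dominated convergence. The second tends to zero because $S(h)$ is bounded. Ky Fan's inequality now gives a solution of (7). □

**Corollary 4.1** *Almost every Brownian path $W$ on $[0,H]$ has the following property. For every network, all integrable demands, every admissible Lipschitz family $D$ and every sufficiently small $\varepsilon>0$, the delay functions $D_a(t,x)+\varepsilon W(t)$ admit a regular RC equilibrium.*

**Proof** The perturbed family is admissible for small $\varepsilon$. Apply Lemma 2.2, Theorem 2.2 and Theorem 4.1. □

The path $W$ is fixed here and is part of the data, so the equilibrium condition involves no expectation. We now let the perturbation vanish and obtain the main result.

**Theorem 4.2 (existence without FIFO)** *For every network, all integrable demands and every admissible family $D$, an ordered equilibrium exists. If its departure vector is tie-free, that vector is an RC equilibrium.*

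**Proof** The second assertion is Proposition 4.1. We prove the first in four steps.

(i) *Approximation.* Approximate $D$ uniformly by polynomials and apply Corollary 4.1. This gives admissible families $D^k$ that converge uniformly to $D$, and for each of them a regular RC equilibrium $h^k$. In this proof, a superscript $k$ refers to the DNS for $D^k$ and $h^k$.

(ii) *Choice of the clocks.* The function

$$\Gamma_k(t)=t+\sum_{p\in P}\sum_{i=0}^{n_p}F^k_{pi}(t)$$

is continuous and strictly increasing. It satisfies $\Gamma_k(0)=0$ and $\Gamma_k(H)\le L:=H+(n+1)M$. Define a strictly increasing clock by

$$\kappa_k(\sigma)=\Gamma_k^{-1}\big(\sigma\,\Gamma_k(H)\big).$$

To a departure time $s$ and a path $p$, associate the plan with readings $\sigma_{qi}=\kappa_k^{-1}(\theta^k_{qi}(s))$. These readings increase along each path and agree on common initial segments. Let $\pi^k$ be the image under this map of the measures $h^k_p(s)\,ds$. The functions (8) for $\pi^k$ are

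$$G^k_{pi}=F^k_{pi}\circ\kappa_k,\qquad X^k=x^k\circ\kappa_k.$$

Thus $(\kappa_k,\pi^k)$ is an ordered equilibrium for $D^k$. Moreover,

$$\kappa_k(\sigma)+\sum_{p,i}G^k_{pi}(\sigma)=\sigma\,\Gamma_k(H).$$

All terms on the left are nondecreasing, so each of them is $L$-Lipschitz.

(iii) *Compactness.* The measures $\pi^k$ have mass $M$ on the compact space $\Omega$. Using also the Arzelà–Ascoli theorem, we pass to a subsequence along which $\pi^k$ converges weakly to a measure $\pi$, the clocks $\kappa_k$ converge uniformly to a clock $\kappa$, and each $G^k_{pi}$ converges uniformly.

Since $\Omega_p$ is open and closed, the restrictions of $\pi^k$ to $\Omega_p$ converge weakly to that of $\pi$. For each $k$, their $s$-marginals add up over $p\in P_r$ to $Q_r(s)\,ds$. The same then holds for $\pi$, and the Radon–Nikodym theorem gives (O1).

The $\sigma_{pi}$-marginals on $\Omega_p$ also converge weakly. Their distribution functions $G^k_{pi}$ converge uniformly to a continuous function that vanishes at $0$. This function must be the distribution function $G_{pi}$ of the limit. Hence (O2) holds, and $X^k\to X$ uniformly.

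(iv) *Delays and optimality.* For a plan, let $\Delta$ be the sum of the absolute differences between the two sides of the equations in (O3), plus the sum over $q$ of the positive parts of $\kappa(\sigma_{pn_p})-\kappa(\sigma_{qn_q})$. Define $\Delta_k$ in the same way from $\kappa_k$, $X^k$ and $D^k$.

These functions are continuous on $\Omega$. Since $\kappa_k$, $X^k$ and $D^k$ converge uniformly and $D$ is uniformly continuous, $\Delta_k\to\Delta$ uniformly. Therefore

$$\int\Delta\,d\pi=\lim_k\int\Delta_k\,d\pi^k=0,$$

which is (O3) and (O4). □

The proof shows that the order, including the readings on paths not chosen, can be taken as a limit of actual orders of passage in RC equilibria for nearby delay functions.

## 5 Sufficient conditions for the absence of ties

Call a link *inner* if it is followed by another link on some path of $P$. Call it *affine* if $D_a=\beta+\alpha x_a$ with $\beta>0$ and $\alpha\ge0$. The next lemma is the FIFO theorem of Friesz et al. [8], stated for inflows that need not have a density.

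**Lemma 5.1** *If $a$ is affine and $U_a$ is continuous on $[0,t^*)$, where $t^*\le H$, then $\tau_a$ is strictly increasing on $[0,t^*)$.*

**Proof** Omit the index $a$. For $t<0$, set $U(t)=V(t)=0$ and $\tau(t)=t+\beta$. We show by induction on $m$ that $\tau$ is continuous on $I_m=(-\infty,\min(m\beta,t^*))$ and satisfies there

$$\tau(t)-\tau(s)>\alpha\,(U(t)-U(s))\qquad\text{for }s<t. \tag{10}$$

This is clear for $m=0$. Assume it for $m$, and let $t\in I_{m+1}$. Then $t-\beta\in I_m$ and $\tau(t-\beta)\ge t$. So there is a unique $t'\le t-\beta$ with $\tau(t')=t$, and $t'$ is a continuous, strictly increasing function of $t$.

Vehicles that enter after $t-\beta$ leave after $t$, so $V(t)=U(t')$. Hence $\tau$ is continuous on $I_{m+1}$. For $s<t$ in $I_{m+1}$,

$$\tau(t)-\tau(s)-\alpha(U(t)-U(s))=\tau(t')-\tau(s')-\alpha(U(t')-U(s')),$$

and the right-hand side is positive by (10) on $I_m$. □

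**Theorem 5.1** *Let $D$ be admissible. A vector $h\in\Lambda$ is tie-free in each of the following cases:*

*(i) $\tau_a$ is strictly increasing on $[0,H)$ for every inner link $a$;*

*(ii) every $D_a$ is a strictly increasing function of $x_a$ alone, and every $\tau_a$ is nondecreasing;*

*(iii) every inner link is affine.*

*If each $h\in\Lambda$ falls under one of these cases, an RC equilibrium exists.*

**Proof** (i) For $i<n_p$, the function $\theta_{pi}$ is strictly increasing. It therefore takes values in the countable set $J$ at only countably many points.

(ii) Suppose that $V_a$ has a jump at $t$. Since $\tau_a$ cannot jump down, neither can $x_a$, so $U_a$ also has a jump at $t$. Then $V_a$ has a jump at $\tau_a(t)\ge t+d$. Repeating the argument produces exits after time $H$, which contradicts (1). Hence $J$ is empty.

(iii) Suppose that some $F_{pi}$ with $i<n_p$ has a jump, and let $t^*$ be the infimum of the times of all such jumps. By Lemma 5.1, $\tau_a$ is strictly increasing on $[0,t^*)$ for every inner link. If $\theta_{pi}(s)<t^*+d$, then all earlier passage times are less than $t^*$. Thus, for $i<n_p$, the function $\theta_{pi}$ is injective on $\{\theta_{pi}<t^*+d\}$, and $F_{pi}$ has no jump before $t^*+d$. This contradicts the definition of $t^*$. So every $U_a$ is continuous, and Lemma 5.1 reduces this case to (i).

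The last assertion follows from Theorem 4.1. □

Case (i) contains Theorem 4.2 of [18], and needs neither a modulus nor bounded demands. Case (ii) shows that the weakest form of FIFO suffices for strictly increasing delay functions. Cases (i) and (iii) allow overtaking and platoons on the links that are not inner.

## 6 Platoons and the need for an order

In this section, $P_r$ contains all paths that join the pair $r$, and $H$ is sufficiently large. The argument $x$ of a delay function is the volume of its own link. Demands vanish outside the stated periods. The instances in Section 6.1 satisfy the standing assumptions of [18]: the delay functions are positive, strictly increasing and continuously differentiable, and the demands are bounded.

### 6.1 Two examples with a quadratic link

Both examples contain the links $c=(1,2)$, $a=(2,3)$ and $e=(3,4)$, with

$$D_c=1+x,\qquad D_a=20+x^2,\qquad D_e=7+x.$$

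They also use the rate

$$\bar Q(t)=\frac1{\sqrt{4t-79}}-\frac1{2\sqrt{86-t}},\qquad 22\le t\le50,$$

which is positive and has integral $2$.

**Lemma 6.1** *Let $0\le\delta\le1$. Suppose that the inflow of $a$ consists of the rate $1$ on $[0,9-\delta]$, an atomless mass $z$ during $[11,17]$, and the rate $\bar Q$ on $[22,50]$. Put $\zeta=z-\delta$. Then $\tau_a$ is strictly increasing on $[0,20)$, and*

$$\tau_a(t)=106+2\zeta\sqrt{86-t}+\zeta^2,\qquad 22\le t\le50. \tag{11}$$

**Proof** No vehicle leaves before time $20$, which gives the first assertion.

A vehicle that enters at $t\le5$ leaves at $20+t+t^2\le50$. Those that enter during $(5,20)$ leave after $50$. Those that enter during $[22,50]$ then find a volume of at least $3$, and also leave after $50$. On $[22,50]$ we therefore have

$$V_a(t)=\frac{\sqrt{4t-79}-1}{2},\qquad \int_{22}^t\bar Q=V_a(t)+\sqrt{86-t}-9.$$

Hence $x_a(t)=\sqrt{86-t}+\zeta$, and (11) follows. □

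The last group thus leaves $a$ in its order of entry if $\zeta<0$, in reverse order if $\zeta>0$, and as a platoon if $\zeta=0$.

**Proposition 6.1** *Add the link $b=(1,3)$ with $D_b=101+x$. Let $Q_{23}=1$ on $[0,9]$, $Q_{14}=1/10$ on $[10,15]$, and $Q_{24}=\bar Q$. This instance has no RC equilibrium.*

**Proof** Only the pair $(1,4)$ has a choice, between the paths $(c,a,e)$ and $(b,e)$. Suppose that an RC equilibrium exists, and let $z\in[0,1/2]$ be the mass on $(c,a,e)$. By Lemma 5.1, $\tau_b$ and $\tau_c$ are strictly increasing, and Lemma 6.1 applies with $\delta=0$.

A user who departs at $s\in[10,15]$ reaches node $3$ through $b$ during $[s+101,s+101.5]$. Through $c$ and $a$, the user reaches it no earlier than $s+102$, with equality if $z=0$.

Suppose that $z>0$. By Lemma 6.1, $U_e$ is continuous, so $\tau_e$ is strictly increasing. The path $(b,e)$ is then strictly faster for every $s\in[10,15]$. This forces $z=0$, a contradiction.

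Suppose that $z=0$. A platoon of mass $2$ enters $e$ at time $106$ and leaves at time $t_1=115$. Consider a departure time $s$ in $(t_1-102,\,t_1-101.5)\subset[10,15]$.

- On $(b,e)$, the user finds the platoon on $e$, and arrives no earlier than $s+101+9=s+110$.
- On $(c,a,e)$, the user enters $e$ after the platoon has left, and arrives no later than $s+102+7.5=s+109.5$.

These users must choose $(c,a,e)$, which contradicts $z=0$. □

The last argument works for every $t_1\in[113,115]$. The failure therefore does not come from the convention in (4). It persists whenever all members of the platoon find one common volume in $[0,2]$.

The next example shows that the order cannot be computed from the paths and past passage times of the tied vehicles.

**Proposition 6.2** *To the links $c,a,e$, add $f=(4,5)$ and $b=(1,5)$, with*

$$D_f=6.5+x,\qquad D_b=117.5+\lambda+x,\qquad \lambda\in\{2/5,\,3/5\}.$$

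*Let $Q_{23}=1$ on $[0,9-\delta]$ and $Q_{15}=1$ on $[10,10+2\delta]$. Assign the first unit of mass of $\bar Q$ to the pair $(2,5)$ and the second to $(2,4)$. If $\delta>0$ is small enough, these two units reach node $3$ as a platoon at time $106$ in every ordered equilibrium, for both values of $\lambda$. No order of passage of this platoon occurs in equilibrium for both values.*

**Proof** Consider an ordered equilibrium. Let $z\in[0,2\delta]$ be the mass on $(c,a,e,f)$, and let $\zeta=z-\delta$. By Remark 4.2, formula (11) applies. Below, $O(\delta)$ denotes a quantity bounded by an absolute constant times $\delta$.

The two units enter the empty link $e$ at times $106+O(\delta)$. Define the *rank* of one of these vehicles as the volume $y$ that it finds on $e$. By (O2), the ranks are distributed according to Lebesgue measure on $[0,2]$. Let $\Psi(y)$ be the mass of vehicles of the pair $(2,5)$ with rank at most $y$. The function $\Psi$ is $1$-Lipschitz.

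These vehicles enter $f$ in order of rank. The one of rank $y$ enters at $113+y+O(\delta)$, finds the volume $\Psi(y)$, and leaves at $119.5+y+\Psi(y)+O(\delta)$. By Remark 4.1, the volume on $f$ at times $121+O(\delta)$ is $\phi+O(\delta)$, where

$$\phi=1-\Psi(y^*),\qquad y^*+\Psi(y^*)=3/2.$$

A user of the pair $(1,5)$ on $(c,a,e,f)$ enters $a$, $e$ and $f$ at times $11$, $112$ and $121$, up to $O(\delta)$. This user arrives at $127.5+\phi+O(\delta)$. The arrival time on $b$ is $127.5+\lambda+O(\delta)$.

If $\zeta<0$, then $\Psi(y)=\min(y,1)$ and $\phi=1/4$. For small $\delta$ nobody takes $b$, so $\zeta=\delta$, a contradiction. If $\zeta>0$, then $\Psi(y)=\max(y-1,0)$ and $\phi=3/4$. Every user of the pair takes $b$, so $\zeta=-\delta$, again a contradiction.

Hence $\zeta=0$, and the platoon forms. Both paths are used, so $\phi=\lambda+O(\delta)$. Since $\phi$ is determined by the order within the platoon, the two values of $\lambda$ require different orders. □

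### 6.2 A platoon that survives smooth perturbations

The rate $\bar Q$ was tuned to create a platoon. In the last example, route choice does the tuning.

The links are $c_1=(0,1)$, $c_2=(0,2)$, $b_1=(1,3)$, $b_2=(2,3)$ and $a=(3,4)$, with

$$D_{c_1}=D_{c_2}=3,\qquad D_{b_1}=15+x,\qquad D_{b_2}=8+x,\qquad D_a=25+x+\max(x-15,0)^2.$$

The demands are $Q_{04}=1$ on $[0,2]$, and $Q_{14}=3$, $Q_{23}=5$, $Q_{34}=6$ on $[0,7]$.

An *$\eta$-perturbation* adds to each delay function a function of time and of its own link volume with $C^1$ norm at most $\eta$. It also changes each demand rate, within its period, by a measurable function bounded by $\eta$. These perturbations include instances that satisfy the standing assumptions of [18].

**Proposition 6.3** *For small enough $\eta>0$, every $\eta$-perturbation of this instance has an RC equilibrium, and each of its RC equilibria has a mass of at least $1/2$ leaving link $a$ at a single instant. In particular, none of these equilibria is regular.*

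**Proof** We first treat the unperturbed instance.

(i) *Flows.* Let $h\in\Lambda$. Write $h_j$ for the rate on path $(c_j,b_j,a)$, and put $Z_j(t)=\int_0^th_j$. On $c_j$ and $b_j$, all entries precede the first exit. A user who leaves node $0$ at $t\in[0,2]$ therefore reaches node $3$ at

$$s_1(t)=27+4t+Z_1(t)\qquad\text{or}\qquad s_2(t)=26+6t+Z_2(t).$$

Every passage time $\theta_{pi}$ with $i<n_p$ is strictly increasing on the departure period of its pair. Thus $h$ is tie-free, and Theorem 4.1 gives an RC equilibrium.

We have $s_2(0)<s_1(0)$ and $s_2(2)\ge s_1(2)+1$. Let $t_0$ be the last time at which $s_1=s_2$, and put $I=[s_2(t_0),s_2(2)]$. Then $I\subset[27,40]$, its length is at least $1$, and

$$s_1(t)\in I,\qquad s_1(t)<s_2(t)\qquad\text{for }t_0<t\le2. \tag{12}$$

Link $b_1$ turns an entry rate $u\in[3,4]$ into the exit rate $u/(1+u)$. It therefore feeds $a$ at a rate in $[3/4,4/5]$ throughout $[15,43]$. At time $s_2(t)$, link $b_2$ feeds $a$ at the rate $h_2(t)/(6+h_2(t))$.

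The first $15$ units of the pair $(3,4)$ leave $a$ at rate $6/7$ during $[25,42.5]$. The other $27$ units leave later, and so do all subsequent entrants. On $I$ we thus have $x_a\ge27$ and $D_a'(x_a)\ge25$. The function $\tau_a$ is Lipschitz on $I$, with

$$\tau_a'=1+D_a'(x_a)\,(U_a'-6/7)\quad\text{a.e.}$$

For any interval $K\subset(t_0,2]$, this has two consequences.

- If $h_2=0$ a.e. on $K$, then $U_a'\le4/5$ and $\tau_a'\le-3/7$ a.e. on $s_2(K)$.
- If $h_1=0$ a.e. on $K$, then $U_a'\ge3/4+1/7>6/7$ and $\tau_a'\ge1$ a.e. on $s_2(K)$.

(ii) *Equilibria.* Let $h$ be an RC equilibrium. The arrival times on the two paths are the continuous functions $\tau_a\circ s_1$ and $\tau_a\circ s_2$.

Let $s_2(t^*)$ be the first point at which $\tau_a$ attains its maximum over $I$, and suppose that $t^*>t_0$. By (12), $\tau_a(s_1(t^*))<\tau_a(s_2(t^*))$. By continuity, $h_2=0$ a.e. on an interval that ends at $t^*$. Then $\tau_a$ is strictly decreasing just before $s_2(t^*)$, which is impossible at a maximum.

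The maximum is therefore attained at the left endpoint of $I$. The same argument, with $h_1=0$, shows that the minimum is attained there too. So $\tau_a$ is constant on $I$. The mass that enters $a$ during $I$ is at least $3/4$, and all of it leaves at one instant.

(iii) *Perturbations.* For small $\eta$, entries still precede all exits on $c_j$ and $b_j$, and the pair $(3,4)$ still enters $a$ before any other entry or exit. In each of these cases the volume is the cumulative inflow. An entry rate $u$ then gives

$$\tau'=1+\partial_tD+u\,\partial_xD$$

and the exit rate $u/\tau'$. Consequently the formulas and bounds for times, rates and volumes in (i), and the lower bound on $D_a'$, hold up to $O(\eta)$, uniformly in $h$. The formula for $\tau_a'$ gains a term bounded by $\eta$.

The two bounds on $\tau_a'$ become $-3/7+O(\eta)$ and $1-O(\eta)$, and keep their signs. Steps (i) and (ii) therefore apply, and give a platoon of mass at least $3/4-O(\eta)$. □

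A formulation in which exit flows must have rates thus has no equilibrium anywhere in this neighbourhood, while Theorem 4.1 applies throughout it. The example also shows that the Brownian term in Corollary 4.1 cannot be replaced by a perturbation that is small in the $C^1$ norm.
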